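# Vanishing Loss Without Memorization: Two Sharp Noise Thresholds for Rectified Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A Rectified Flow trained on $N$ fixed pairs can fit them with zero loss (Reu et al., 2025). This has been read as memorization of the pairing, with interpolant noise as the remedy. We determine how much noise is needed, and find that fitting and memorizing have different thresholds. Our setting is a class of non-straight couplings in $\mathbb R^d$, $d\ge2$, that includes generic smooth deterministic ones of compact support. At noise level $\sigma\to0$, the exact empirical minimizer has vanishing training loss if and only if $N\sigma^d\to0$. Its flow, started from the noisy training sources, reproduces the training pairs if and only if $N\sigma^{d-1}\to0$. Throughout the range between the thresholds, the field fits the training velocities and is an inconsistent estimator of the population field. Its trajectories nevertheless converge to trajectories of the population rectified flow.

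## 1 Introduction

Flow-based generative models regress a vector field on the velocities of lines joining source and target samples, and then integrate it (Lipman et al., 2023; Liu et al., 2023). In a ReFlow step the lines come from a stored list of pairs. The step is meant to replace a coupling whose lines cross by a cheaper one, so it fails if integration returns the stored pairs.

Reu et al. (2025) drew attention to this failure. Their main result (Proposition 2 there) states that some field attains zero loss on finitely many deterministic pairs and sample times. They note that this does not by itself determine what integration returns, and they show experimentally that noise reduces memorization. This leaves open whether a minimizer with vanishing loss must memorize, and how much noise prevents it.

Subsequent theory addresses neighbouring questions. Lim et al. (2026) identify the noisy empirical minimizer as a kernel regressor. Andrade and Tobar (2026) give conditions under which its weights, at a fixed time, concentrate on one stored pair. Mena et al. (2025) prove rates and a central limit theorem for kernel estimates of the rectified map. They treat independent couplings and bandwidths above $N^{-1/(d+2)}$, where the field itself is estimated consistently. We follow whole trajectories at bandwidths below $N^{-1/d}$, where it is not.

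**Contributions.** Section 3 solves the dynamics for two lines and gives a dimension-free condition under which integration reproduces a training pair. Section 4 establishes the following phase diagram, with both thresholds sharp (Theorem 4.2).

| Noise level | Training loss | Flow of the minimizer |
|---|---|---|
| $\sigma\ll N^{-1/(d-1)}$ | vanishes | memorizes the pairs |
| $N^{-1/(d-1)}\ll\sigma\ll N^{-1/d}$ | vanishes | performs the population rectification |
| $N^{-1/d}\lesssim\sigma\ll1$ | stays positive | does not memorize |

The middle row is the main new phenomenon. All proofs are in the appendices.

## 2 Background

**Notation.** Fix $d\ge2$ and a coupling $(X_0,X_1)$ in $\mathbb R^d$. Put $V=X_1-X_0$ and $X_t=X_0+tV$. The data are $N$ independent copies $(X_0^{(i)},X_1^{(i)})$, with displacements $V_i$ and lines $\ell_i(t)=X_0^{(i)}+tV_i$, $t\in\mathbb R$. Set
$$\delta_{ij}=\min_{0\le t\le1}|\ell_i(t)-\ell_j(t)|.$$
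We write $\varphi$ for the standard Gaussian density on $\mathbb R^d$, $\Phi$ for the one-dimensional Gaussian distribution function, and $\varphi_i(z,t)=\varphi((z-\ell_i(t))/\sigma)$.

**Conditional Flow Matching.** With constant noise level $\sigma>0$ (Tong et al., 2024), the empirical loss is
$$L_\sigma(v)=\frac1N\sum_{i=1}^N\int_0^1\mathbb E_{\xi\sim\varphi}\,|V_i-v(\ell_i(t)+\sigma\xi,t)|^2\,dt.\tag{1}$$
Its minimizer is a conditional expectation, namely the smooth bounded field
$$\hat v=\sum_i w_iV_i,\qquad w_i=\frac{\varphi_i}{\sum_j\varphi_j}.\tag{2}$$
The *sampler* $Z$ solves $\dot Z_t=\hat v(Z_t,t)$ from $Z_0=X_0^{(I)}+\sigma\xi$, with independent uniform $I$ and $\xi\sim\varphi$. The density $\hat p=(N\sigma^d)^{-1}\sum_i\varphi_i$ satisfies $\partial_t\hat p+\operatorname{div}(\hat p\hat v)=0$. Hence, given the data, $Z_t$ has density $\hat p(\cdot,t)$ for every real $t$.

The loss $L^{\rm det}_{\rm MC}$ of Reu et al. is (1) with $\sigma=0$ and with the integral replaced by an average over $m$ uniform times per pair.

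**Rectified Flows.** The population field and its loss are
$$v^*(z,t)=\mathbb E[V\mid X_t=z],\qquad L^*=\int_0^1\mathbb E|V-v^*(X_t,t)|^2dt .$$
The coupling is straight when $L^*=0$, and then there is nothing to rectify (Liu et al., 2023).

**Memorization and Generalization.** Much of the literature asks whether generated points are training targets (Gao and Li, 2024; Bertrand et al., 2025). Following Reu et al., we ask whether the *pairing* is retained. Along a sequence $N\to\infty$, $\sigma=\sigma_N\to0$, we say that the minimizer

- *interpolates* if $\mathbb E L_\sigma(\hat v)\to0$;
- *memorizes* if $Z_1-X_1^{(I)}\to0$ in probability;
- *rectifies* if $\mathbb E\sup_{0\le t\le1}\big|Z_t-Z_0-\int_0^tv^*(Z_s,s)\,ds\big|\to0$.

## 3 Transport Along Two Interpolants

With two lines the motion is one-dimensional and can be solved exactly. The result is a fibrewise form of the fact that one-dimensional rectification is monotone (Liu et al., 2023; Hertrich et al., 2025). A similar exchange between crossing packets is familiar in Bohmian mechanics (Englert et al., 1992).

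**Lemma 3.1 (Exchange rule).** *Build the field (2) from two lines $\ell_0,\ell_1$ with $V_0\ne V_1$, and let $e=(V_1-V_0)/|V_1-V_0|$. For a trajectory $Y$ write*
$$\frac{Y_s-\ell_k(s)}\sigma=y_k+a_ke\quad(y_k\perp e),\qquad q_k=e^{-|y_k|^2/2},\qquad u=q_0\Phi(a_0)+q_1\Phi(a_1).$$
*Then $y_0,y_1,u$ are constant in time. Suppose $u\notin\{q_0,q_1\}$. As $s\to\pm\infty$, the offset from one line $k_\pm$ converges monotonically to $\eta_\pm=y_{k_\pm}+a^\pm e$, where*
$$(k_-,\Phi(a^-))=\begin{cases}(1,\ u/q_1)&u<q_1\\(0,\ (u-q_1)/q_0)&u>q_1,\end{cases}\qquad (k_+,\Phi(a^+))=\begin{cases}(0,\ u/q_0)&u<q_0\\(1,\ (u-q_0)/q_1)&u>q_0.\end{cases}$$
*At any fixed time, each map $z\mapsto(k_\pm,\eta_\pm)$ sends $\sigma^{-d}(\varphi_0+\varphi_1)\,dz$ to the measure $\varphi(\eta)\,d\eta$ on each of two copies of $\mathbb R^d$.*

On each fibre, a fraction $\min(1,q_0/q_1)$ of the mass arriving along line 1 therefore leaves along line 0. If no line comes close, no exchange occurs.

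**Proposition 3.2 (Separated pairs are reproduced).** *For any dataset, in any dimension, let $\kappa_i=\sum_{j\ne i}\exp(-\delta_{ij}^2/4\sigma^2)$. If $\beta:=4e^{(|\xi|+1)^2}\kappa_i<1$, the trajectory $Y$ of $\hat v$ from $X_0^{(i)}+\sigma\xi$ satisfies*
$$\sup_{0\le t\le1}|Y_t-\ell_i(t)-\sigma\xi|\le\beta\sigma .$$
*In particular, if $2\sigma\sqrt{\log(11N)}\le\min_{i\neq j}\delta_{ij}$, every exact training source is sent to within $\sigma$ of its own target.*

## 4 Rectified Flow Dynamics: When the Minimizer Memorizes

### 4.1 Theoretical Results

We use three assumptions, stated in Appendix A. Displacements are bounded and their law is locally continuous. Three distinct velocities at one point are almost never collinear. Finally, $\mathbb P(\delta_{12}\le r)=O(r^{d-1})$. These cover both deterministic and randomly paired data.

**Proposition 4.1.** *Assumptions 1–3 hold in each of the following cases.*

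*(a) $(X_0,X_1)$ has a continuous, compactly supported joint density.*

*(b) $X_0$ has a continuous, compactly supported density and $X_1=(T+P)(X_0)$. Here $T$ is any smooth map, and $P$ is any polynomial map of degree at most two outside a Lebesgue-null set of coefficients.*

In case (b), $L^*>0$ as soon as some map $(1-t)\,\mathrm{id}+t(T+P)$, $0<t<1$, identifies two regular points of positive density. This condition is stable under small changes of $P$.

**Theorem 4.2 (Two thresholds).** *Suppose Assumptions 1–3 hold and $L^*>0$. Let $N\to\infty$ and $\sigma\to0$.*

1. *The minimizer interpolates if and only if $N\sigma^d\to0$. In that case $\mathbb EL^{\rm det}_{\rm MC}(\hat v)\to0$ uniformly in $m$, and*
$$\mathbb E\int_0^1|\hat v-v^*|^2(Z_t,t)\,dt\to L^*.$$
2. *The minimizer memorizes if and only if $N\sigma^{d-1}\to0$. Moreover, the expected fraction of exact training sources that are not sent to within $\sigma$ of their targets is at most $CN\sigma^{d-1}$.*
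3. *An interpolating minimizer rectifies if and only if $N\sigma^{d-1}\to\infty$.*

**Corollary 4.3.** *Under the same assumptions, let $N^{-1/(d-1)}\ll\sigma\ll N^{-1/d}$. The laws of $Z$ on $C([0,1];\mathbb R^d)$ are tight. Every limit point solves $\dot Z_t=v^*(Z_t,t)$ and has the time marginals of $X_t$. If this ODE has a unique solution from almost every source point, $Z$ converges in law to the population rectified flow. In every case,*
$$\limsup\mathbb E|Z_1-Z_0|^2\le\mathbb E|X_1-X_0|^2-L^*.\tag{3}$$

### 4.2 Implications

**Remark 1 (Vanishing loss does not imply memorization).** For fixed data and almost all sample times, $L^{\rm det}_{\rm MC}(\hat v)\to0$ as $\sigma\to0$. So $\hat v$ is a canonical smooth version of the field of Reu et al. Part 2 supplies the conclusion about integration that their proposition leaves open. Part 3 shows that vanishing loss is also compatible with the opposite conclusion. This differs from the benign interpolation of Belkin et al. (2019), where the regression estimate itself is consistent.

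**Remark 2 (Why there are two thresholds).** A trajectory meets about $N\sigma^{d-1}$ other lines, each for a time of order $\sigma$. The loss records the total duration $N\sigma^d$ of these encounters. The pairing depends on their number. The scale $N\sigma^{d-1}\asymp1$ is the Boltzmann–Grad scale of the Lorentz gas (Gallavotti, 1969; Spohn, 1978), from which we borrow the practice of excluding repeated collisions.

**Remark 3 (Method).** Part 3 involves an unbounded number of encounters. Since the marginals of $Z$ are known exactly, it suffices to control average velocities over windows containing a large but bounded number of them. By the ergodic theorem, past and future averages nearly agree. We insert one extra line, in the spirit of the local modifications of Burton and Keane (1989), and use Lemma 3.1 to show that this leaves the averages unchanged. A symmetry between two lines then identifies them with $v^*$.

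## 5 Conclusion

For the exact minimizer, memorization of the pairing ends at $\sigma\asymp N^{-1/(d-1)}$, while the training loss vanishes up to $\sigma\asymp N^{-1/d}$. Between these levels, an overfitted field carries out the population rectification.

**Limitations.** We treat exact minimization and integration, constant noise, and bounded displacements in fixed dimension. The degenerate $180^\circ$ example of Reu et al. falls outside the assumptions. Failure of memorization and rectification are proved for sources perturbed at the training noise level, not for exact or fresh sources. Part 3 gives no rate and does not address $N\sigma^d\not\to0$. Outputs remain close to training targets, so what generalizes is the coupling.

## References

- K. J. Andrade, F. Tobar. Trajectory replay in sequential flow matching: concentration & coverage. arXiv:2611.38694, 2026.
- M. Belkin, A. Rakhlin, A. Tsybakov. Does data interpolation contradict statistical optimality? AISTATS, 2019.
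- Q. Bertrand, A. Gagneux, M. Massias, R. Emonet. On the closed-form of flow matching: generalization does not arise from target stochasticity. arXiv:2506.03719, 2025.
- R. Burton, M. Keane. Density and uniqueness in percolation. Comm. Math. Phys. 121, 1989.
- B.-G. Englert, M. Scully, G. Süssmann, H. Walther. Surrealistic Bohm trajectories. Z. Naturforsch. A 47, 1992.
- G. Gallavotti. Divergences and the approach to equilibrium in the Lorentz and the wind-tree models. Phys. Rev. 185, 1969.
- W. Gao, M. Li. How do flow matching models memorize and generalize in sample data subspaces? arXiv:2410.23594, 2024.
- V. Guillemin, A. Pollack. *Differential Topology*. Prentice-Hall, 1974.
- J. Hertrich, A. Chambolle, J. Delon. On the relation between rectified flows and optimal transport. arXiv:2505.19712, 2025.
- S. H. Lim, S. Lin, M. W. Mahoney, N. B. Erichson. Is flow matching just trajectory replay for sequential data? arXiv:2602.08318, 2026.
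- Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.
- X. Liu, C. Gong, Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. ICLR, 2023.
- G. Mena, A. K. Kuchibhotla, L. Wasserman. Statistical properties of rectified flow. arXiv:2511.03193, 2025.
- T. Reu, S. Dromigny, M. Bronstein, F. Vargas. Gradient variance reveals failure modes in flow-based generative models. arXiv:2510.18118, 2025.
- H. Spohn. The Lorentz process converges to a random flight process. Comm. Math. Phys. 60, 1978.
- A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. TMLR, 2024.

## A Assumptions

**Assumption 1.** We have $|V|\le B$ almost surely. There are an open set $\Omega\subset\mathbb R^d\times(0,1)$ and a weakly continuous family $(f_{z,t})_{(z,t)\in\Omega}$ of nonzero finite measures such that:

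- for almost every $t$, $(X_t,t)\in\Omega$ almost surely;
- for every $t$, the law of $(X_t,V)$ restricted to $\{(z,v):(z,t)\in\Omega\}$ is $f_{z,t}(dv)\,dz$.

Let $\rho(z,t)$ be the mass of $f_{z,t}$. We take $v^*$ to be the barycentre of $f_{z,t}$ on $\Omega$ and zero elsewhere. Both are continuous on $\Omega$.

**Assumption 2.** For almost every $(z,t)\in\Omega$, the measure $f_{z,t}^{\otimes3}$ gives no mass to triples of distinct collinear points.

**Assumption 3.** $\mathbb P(\delta_{12}\le r)\le Cr^{d-1}$ for all $r>0$.

## B Proofs – Explicit Dynamics and Examples

**Proof of Lemma 3.1.** The offsets move parallel to $e$, with
$$\sigma\dot a_0=|V_1-V_0|w_1,\qquad\sigma\dot a_1=-|V_1-V_0|w_0.$$
Since $w_k$ is proportional to $q_k\Phi'(a_k)$, we get $\dot u=0$.

As $s\to\infty$, $a_0$ increases, $a_1$ decreases, and $a_0-a_1\to\infty$. If $a_0$ has a finite limit $a^+$, then $u=q_0\Phi(a^+)$. If $a_1$ does, then $u=q_0+q_1\Phi(a^+)$. Otherwise $u=q_0$. The limit $s\to-\infty$ is analogous.

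Finally, $\sigma^{-d}(\varphi_0+\varphi_1)dz=(2\pi)^{-(d-1)/2}du\,dy_1$. On each fibre $u$ ranges over $(0,q_0+q_1)$, and $du=q_{k_\pm}\Phi'(a^\pm)\,da^\pm$. ∎

**Proof of Proposition 3.2.** Let $\eta=(Y-\ell_i)/\sigma$ and $D_j=(\ell_j-\ell_i)/\sigma$. Then $\dot\eta=\sum_{j\ne i}w_j\dot D_j$, and
$$w_j\le\varphi_j/\varphi_i=e^{\eta\cdot D_j-|D_j|^2/2}\le e^{|\eta|^2-|D_j|^2/4}.$$
On the segment $D_j([0,1])$ we have $|D_j|^2\ge\delta_{ij}^2/\sigma^2+r^2$, where $r$ is signed arclength from the point nearest the origin. As long as $|\eta-\xi|\le1$, the total variation of $\eta$ is therefore at most $2\sqrt\pi\,e^{(|\xi|+1)^2}\kappa_i\le\beta<1$. So this condition never fails. The last claim uses $4e<11$. ∎

**Proof of Proposition 4.1.** (a) If $p$ is the joint density, take $f_{z,t}(dv)=p(z-tv,z+(1-t)v)\,dv$ and $\Omega=\{\rho>0\}$. Assumptions 1 and 2 follow. Since $\rho$ is bounded, a union bound over a time grid of mesh $r$ gives Assumption 3.

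(b) Let $p_0$ be the source density and $F_t=(1-t)\mathrm{id}+t(T+P)$.

*Assumption 1.* The set $\mathcal C=\{(F_t(x),t):x\in\operatorname{supp}p_0,\ t\in[0,1],\ \det DF_t(x)=0\}$ is compact, and it is null by Sard's theorem. Off $\mathcal C$, the inverse function theorem gives the weakly continuous family
$$f_{z,t}=\sum_{x\in\operatorname{supp}p_0:\,F_t(x)=z}\frac{p_0(x)}{|\det DF_t(x)|}\,\delta_{(z-x)/t}.$$
For each $x$, $\det DF_t(x)$ is a nonzero polynomial in $t$. Hence $X_t$ has a density for almost every $t$, and we may take $\Omega=\{\rho>0\}\setminus\mathcal C$.

For the other two assumptions we use parametric transversality (Guillemin and Pollack, 1974). It states that if $0$ is a regular value of a smooth map of $(y,P)$, then for almost every $P$ it is a regular value of the map of $y$ alone.

*Assumption 2.* Fix $x$ and $t\neq0$. For $x'\ne x$ and $a\notin\{0,1\}$ consider
$$\big(F_t(x')-F_t(x),\ F_t(x+a(x'-x))-F_t(x)\big)\in\mathbb R^{2d}.$$
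This is a submersion in $P$, because quadratics take arbitrary values at three distinct points. Since $d+1<2d$, for almost every $P$ it has no zero $(x',a)$. By Fubini, for almost every $P$ the exceptional $(x,t)$ form a null set. Their image under $(x,t)\mapsto(F_t(x),t)$ is null as well. Collinear velocities $(z-x)/t$ correspond to collinear preimages, so Assumption 2 holds.

*Assumption 3.* For $|\omega|=1$ put $\mathcal H(x,\omega,s,t)=\int_0^1DF_t(x+rs\omega)\,\omega\,dr$, so that $F_t(x+s\omega)-F_t(x)=s\mathcal H$. This map is nonzero at $t=0$ and is a submersion in $P$ for $t\neq0$. For almost every $P$, zero is thus a regular value of both $\mathcal H$ and $\mathcal H|_{s=0}$.

On compact sets, $\{|\mathcal H|\le a\}$ then has measure $O(a^d)$. The same holds uniformly on the slices of constant $s\in[0,s_0]$, for some $s_0>0$. As $\mathcal H$ is Lipschitz in $t$, the sets $\{\min_{t\in[0,1]}|\mathcal H|\le a\}$ have measure $O(a^{d-1})$ in both cases. Polar coordinates give
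$$\mathbb P(\delta_{12}\le r)\le C\int_0^{s_0}(r/s)^{d-1}s^{d-1}ds+C(r/s_0)^{d-1}\le C'r^{d-1}.\qquad∎$$

## C Proofs – Local Estimates

Put $\varepsilon=N\sigma^d$ and $\lambda=N\sigma^{d-1}$, so that $\lambda\sigma=\varepsilon$. Fix $\theta\in C_c(\Omega)$ with $0\le\theta\le1$, and a compact neighbourhood $\Omega_0\subset\Omega$ of its support. Constants may depend on these choices. A sequence of variables is called *tight* if the measure of $\{|\cdot|>R\}$ vanishes as $N\to\infty$ and then $R\to\infty$.

**Averaging.** If $G$ is continuous and $|G(\xi,v)|\le Ce^{-c|\xi|^2}$, then uniformly on compact subsets of $\Omega$,
$$\sigma^{-d}\,\mathbb E\,G\Big(\frac{z-X_t}\sigma,V\Big)\to\iint G(\xi,v)\,d\xi\,f_{z,t}(dv).\tag{4}$$
Indeed, for small fixed $r$ the event $|z-X_t|\ge r$ contributes $O(\sigma^{-d}e^{-cr^2/\sigma^2})$. The rest is $\int_{|\xi|<r/\sigma}\int G\,df_{z-\sigma\xi,t}\,d\xi$. The convergence is also uniform in any compact parameter on which $G$ depends continuously.

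**Field bounds.** Let $v^S$ be the field (2) built from the lines indexed by $S$, and let $g_j(x,s)=\exp(-|x-\ell_j(s)|^2/4\sigma^2)$. Suppose that at time $s$ the point $x$ is within $R\sigma$ of a line in $S$, and that $|x'-x|\le\sigma$. For $S\subset S'$,
$$\|\nabla v^S(x',s)\|\le\frac{C_R}\sigma\sum_{i\ne j\in S}|V_i-V_j|\,g_ig_j(x,s),\qquad|v^{S'}-v^S|(x',s)\le C_R\sum_{j\in S'\setminus S}g_j(x,s).\tag{5}$$
These follow from $\sum_{j\in S}\varphi_j(x',s)\ge c_R$ and the identity $\nabla v^S=\frac1{2\sigma^2}\sum_{i,j}w_iw_j(V_i-V_j)(\ell_i-\ell_j)^\top$.

**Grönwall's inequality.** Let $Y,Y'$ be trajectories of fields $b,b'$ on an interval containing $t$. With suprema taken over $|x-Y_s|\le\sigma$, set
$$\Lambda=\int\sup\|\nabla b\|\,ds,\qquad\sigma\Delta=|Y_t'-Y_t|+\int\sup|b'-b|\,ds.$$
Then
$$\Delta e^\Lambda<1\quad\Longrightarrow\quad\sup_s|Y_s'-Y_s|\le\sigma\Delta e^\Lambda.\tag{6}$$

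**The one-line measure.** Add an independent line $\ell_0$ with the same law as the others. Write $\tilde v=v^{\{0,\dots,N\}}$, and $\tilde Z$ for its sampler. Under the probability $\mathbf P$, draw all the lines, a uniform $t\in[0,1]$ and $\xi_1\sim\varphi$ independently, and set $z=\ell_1(t)+\sigma\xi_1$.

By exchangeability, the trajectory of $\hat v$ through $(z,t)$ has the law of $Z$, jointly with $t$ and the unordered data. We denote it by $Z$ too. The conditional mean of $V_1$, given $(z,t)$ and the unordered data, is $\hat v(z,t)$.

**Lemma C.1 (Isolation).** *Let $S=\{1\}$ or $\{0,1\}$. Condition on the lines in $S$, on $t$, and on a trajectory $Y$ of $v^S$, all chosen independently of $\ell_2,\dots,\ell_N$. Suppose $(Y_t,t)\in\Omega_0$ and $Y$ is always within $R\sigma$ of a line in $S$. Let $Y'$ be the trajectory of $v^{S\cup\{2,\dots,N\}}$ through $(Y_t,t)$, and put*
$$H=\sigma^{-1}\int_{t-h}^{t+h}\sum_{j\ge2}g_j(Y_s,s)\,ds.$$
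*For $h$ below a fixed constant,*
$$\mathbb EH\le C\lambda h,\qquad\mathbb E\min\Big(1,\ \sigma^{-1}\sup_{|s-t|\le h}|Y_s'-Y_s|\Big)\le C_R\lambda h.$$

*Proof.* The first bound follows from (4). Since $g_0g_1\le\exp(-|\ell_0-\ell_1|^2/8\sigma^2)$, (5) gives $\Lambda\le C_R$ and $\Delta\le C_RH$. Apply (6). ∎

**Lemma C.2 (Stability).** *Let $\lambda\to\infty$ and $\varepsilon\to0$, and fix $K$. On the window $|s-t|\le K/\lambda$, put*
$$R^*=\sigma^{-1}\sup_s\min_{1\le j\le N}|Z_s-\ell_j(s)|,\qquad\Lambda=\int\sup_{|x-Z_s|\le\sigma}\|\nabla\hat v(x,s)\|\,ds.$$
*Both are tight under $\mathbf P$ restricted to $\{(\ell_1(t),t)\in\Omega_0\}$.*

*Proof.* Speeds are at most $B$. Outside an event of vanishing probability, $(Z_s,s)$ therefore stays in a fixed compact subset of $\Omega$ throughout the window. All expectations below are restricted to that subset.

Let $0\le\psi\le1$ be smooth, equal to $1$ on the ball of radius $R$ and to $0$ outside radius $R+1$, with $|\nabla\psi|\le2$. Put $\zeta_j=(Z_s-\ell_j(s))/\sigma$ and $\Psi(s)=\sum_j\psi(\zeta_j)$. If $\Psi<1$, then every $|\zeta_i|>R$. Also $|\hat v-V_j|\le2B\sum_{i\ne j}w_i$. Hence, almost everywhere,
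$$\Big|\frac d{ds}\min(\Psi,1)\Big|\le\frac{4B}\sigma\sum_iw_i\mathbf 1_{|\zeta_i|>R}\sum_{j\ne i}\mathbf 1_{|\zeta_j|\le R+1}.$$
Now $Z_s$ has density $\hat p$, and $\hat pw_i=\varphi_i/\varepsilon$. The right side thus has expectation at most $C\lambda(R+1)^d\,\mathbb P(|\xi|>R)$ for large $N$.

If $|\xi_1|\le R$ and $R^*>R+1$, then $\min(\Psi,1)$ passes from $1$ to $0$ within the window. So the probability that $R^*>R+1$ is asymptotically at most $(1+CK(R+1)^d)\,\mathbb P(|\xi|>R)$. This tends to zero as $R\to\infty$.

By (4), $\mathbb E\sum_{i\ne j}g_ig_j(Z_s,s)\le C(\varepsilon+\varepsilon^2)$. Then (5) gives $\mathbb E[\Lambda;R^*\le R]\le C_RK$. ∎

**The collision measure.** Let $\xi_0=(z-\ell_0(t))/\sigma$ and define
$$d\mathbf Q=\theta(z,t)\,\sigma^{-d}\varphi(\xi_0)\,|V_1-V_0|\,d\mathbf P.$$
Equivalently, $\mathbf Q$ is $\sigma^{-2d}\theta\varphi_0\varphi_1|V_1-V_0|\,dz\,dt$ times the law of the lines. It is symmetric in lines $0$ and $1$, and the other lines remain independent under it.

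By (4), the $\mathbf Q$-law of $\Xi=(z,t,V_0,V_1,\xi_0,\xi_1)$ converges weakly to the finite measure
$$\mu=\theta(z,t)\,|v_1-v_0|\,f_{z,t}(dv_0)f_{z,t}(dv_1)\,\varphi(\xi_0)\varphi(\xi_1)\,d\xi_0\,d\xi_1\,dz\,dt.$$

We use the notation of Lemma 3.1 for the two-line trajectory through $(z,t)$. The quantities $k_\pm,\eta_\pm$ are continuous in $\Xi$ on an open set of full $\mu$-measure, so they are tight. By monotonicity, that trajectory stays within $\sigma\max(|\xi_0|,|\xi_1|,|\eta_-|,|\eta_+|)$ of line $k_-$ before time $t$, and of line $k_+$ after it.

For $F\ge0$ depending on $(\ell_1,\dots,\ell_N,t,\eta)$ and vanishing unless $(\ell_1(t),t)\in\Omega_0$, we have
$$\int\big(F(\eta_\pm)\mathbf 1_{k_\pm=1}+F(\xi_1)\big)\,d\mathbf Q\le C\int F(\xi_1)\,d\mathbf P.\tag{7}$$
For the first term, use $\varphi_0\varphi_1\le e^{-|\ell_0-\ell_1|^2/8\sigma^2}(\varphi_0+\varphi_1)$, change variables by Lemma 3.1, and integrate out $\ell_0$ by (4). The second term needs only (4). The event $(\ell_1(t),t)\notin\Omega_0$ has vanishing $\mathbf Q$-measure.

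**Lemma C.3 (From typical times to collision times).** *Suppose $\liminf\lambda>0$. Let $G_N(z,t)\in[0,1]$ depend symmetrically on $\ell_0,\dots,\ell_N$. For small $\tau>0$,*
$$\limsup_N\int G_N\,d\mathbf Q\le\omega(\tau)+\frac C\tau\limsup_N\mathbb E\int_0^1\sup_{|s-t|\le\tau/\lambda}G_N(\tilde Z_s,s)\,dt,$$
*where $\omega(\tau)\to0$ as $\tau\to0$, and $\omega$ and $C$ do not depend on $G_N$.*

*Proof.* Using all $N+1$ lines, put $\nu=\sigma^{-1}\sum_{i\ne j}w_i\varphi_j|V_i-V_j|$. Symmetrizing over the pair $(0,1)$ gives, for symmetric $G$,
$$\int G\,d\mathbf Q=\lambda^{-1}\,\mathbb E\int_0^1(\theta\nu G)(\tilde Z_t,t)\,dt.\tag{8}$$
Let $M(z,t)$ be the integral of $\nu$ over $|s-t|\le\tau/\lambda$ along the $\tilde v$-trajectory through $(z,t)$. We have
$$\sigma\nu\le2|V_0-V_1|\,e^{-|\ell_0-\ell_1|^2/8\sigma^2}+4B\sum_{j\ge2}\varphi_j.$$
Apply Lemma C.1 with $S=\{0,1\}$ and $h=\tau/\lambda$. When $H\le1$ and the two trajectories stay within $\sigma$ of each other, $M$ is at most a fixed constant $C_0$. By tightness of the offsets, $\omega(\tau):=\limsup_N\mathbf Q(M>C_0)$ tends to $0$ with $\tau$.

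Partition $[0,1]$ into intervals $J$ of length between $\tau/2\lambda$ and $\tau/\lambda$. Along any trajectory, $\int_J\nu\,\mathbf 1_{M\le C_0}\,dt\le C_0$, because the window of any time in $J$ contains $J$. Then (8) bounds $\int G_N\mathbf 1_{M\le C_0}\,d\mathbf Q$ by $C_0\lambda^{-1}\mathbb E\sum_J\sup_{s\in J}G_N(\tilde Z_s,s)$. The claim follows. ∎

## D Proofs – Inserting One Line

In this appendix $\lambda\to\infty$ and $\varepsilon\to0$. For an integer $K\ge1$ define the future and past average velocities
$$A_K^\pm(z,t)=\pm\frac\lambda K\,(Y_{t\pm K/\lambda}-z),$$
where $Y$ is the $\hat v$-trajectory through $(z,t)$. Define $\tilde A^\pm_K$ in the same way from $\tilde v$. These quantities are bounded by $B$, and along trajectories they are $2B\lambda/K$-Lipschitz in time.

The paths $\Gamma_N(r)=\lambda(Z_{t+r/\lambda}-Z_t)$ are $B$-Lipschitz. Pass to a subsequence, independent of $\theta$, along which $(Z_t,t,\Gamma_N)$ converges in law to some $(z,t,\Gamma)$, and likewise for $\tilde Z$.

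Shifting the uniform time $t$ by $r/\lambda$ changes its law by $o(1)$ in total variation. So $\Gamma$ has stationary increments, jointly with $(z,t)$. Let $\mathcal I$ be the invariant $\sigma$-field of the unit shift, for which $(z,t)$ is measurable. The mean ergodic theorem gives
$$\Gamma(\pm K)/(\pm K)\to W:=\mathbb E[\Gamma(1)\mid\mathcal I]\quad\text{in }L^2.\tag{9}$$
The past and future limits also agree for $\tilde Z$. Apply Lemma C.3 to $|\tilde A_K^+-\tilde A_K^-|/2B$, and let $K\to\infty$ and then $\tau\to0$. This yields
$$\lim_{K\to\infty}\limsup_N\int|\tilde A_K^+-\tilde A_K^-|\,d\mathbf Q=0.\tag{10}$$

**Lemma D.1 (No return).** *Fix $K$ and $\alpha>0$. On $\{k_+=1\}$, let $Y$ be the $\hat v$-trajectory through $(\ell_1(t)+\sigma\eta_+,t)$. There are $c,C'>0$ such that, outside a set of asymptotic $\mathbf Q$-measure at most $\alpha$,*
$$|Y_s-\ell_0(s)|\ge c(s-t)-C'\sigma\qquad(t\le s\le t+K/\lambda).$$

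*Proof.* By Lemma C.2 and (7), after discarding a set of small measure we may assume $|\xi_0|,|\xi_1|,|\eta_+|\le R$ and $|V_1-V_0|\ge1/R$. We may also assume that $Y$ stays in the union of the closed tubes of radius $R\sigma$ around $\ell_1,\dots,\ell_N$.

*Chains.* Set $j_0=1$ and $s_0=t$. A *chain* of length $n$ consists of distinct indices $j_1,\dots,j_n\ge2$ and times $t\le s_1\le\dots\le s_n\le t+K/\lambda$ in $t+\sigma\mathbb Z$, such that
$$|\ell_{j_k}(s_k)-\ell_{j_{k-1}}(s_k)|\le(2R+2B)\sigma.$$

Given $s$, start from tube $1$ and take the last time in $[t,s]$ at which $Y$ lies in the current tube. If this time is less than $s$, another tube contains $Y$ at that time and at times arbitrarily soon afterwards. That tube has not been used before, and we continue with it. Rounding times down to the grid produces a chain with
$$Y_s-\ell_0(s)=\lambda^{-1}\sum_{k=0}^nr_kb_k+O_R((n+1)\sigma).\tag{11}$$
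Here $b_k=V_{j_k}-V_0$, $r_k=\lambda(s_{k+1}-s_k)$ and $s_{n+1}=s$.

*Counting.* Bound each distance constraint by a compactly supported continuous function, and integrate out $\ell_{j_n},\dots,\ell_{j_1}$ in turn using (4). All locations involved are within $o(1)$ of $(z,t)$. Summing over indices gives a factor at most $\varepsilon^n$, and $r_0,\dots,r_{n-1}$ run over $\varepsilon\mathbb Z$, so we obtain a Riemann sum. For continuous $\psi\ge0$ depending on these durations and on the velocities,
$$\limsup_N\int\sum_{\text{chains of length }n}\psi\,d\mathbf Q\le C_R^n\int d\mu\int_{r\ge0,\ r_0+\dots+r_{n-1}\le K}dr\int\psi\,df_{z,t}^{\otimes n},\tag{12}$$
where the left side is restricted to the retained set. For $\psi=1$ the bound is $C(C'_RK)^n/n!$. Initial parts of chains are chains, so after discarding another small set all chains have length at most some $n_0$.

*Separation.* For $1\le n\le n_0$, consider the continuous function
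$$\Theta=\min_{0\le r_n\le K}\Big|\sum_{k=0}^nr_kb_k\Big|.$$
Fix velocities with $b_0\ne0$, and suppose $\Theta=0$ on a set of $(r_0,\dots,r_{n-1})$ of positive measure. By linearity every $b_k$ lies in $\mathbb Rb_n$, and hence in $\mathbb Rb_0$. Some $b_k$ must then be a negative multiple of $b_0$. So $V_1,V_0,V_{j_k}$ are distinct and collinear.

By Assumption 2, $\Theta>0$ almost everywhere for the measure on the right of (12). Applying (12) to a continuous cutoff near $\{\Theta=0\}$, we may discard a third small set and assume $\Theta\ge c'>0$ for all chains of positive length. Since $\lambda(s-t)\le K$, (11) gives the claim with $c=\min(c'/K,1/R)$. The term $1/R$ covers $n=0$. ∎

Put $U_1^\pm(\eta)=A_K^\pm(\ell_1(t)+\sigma\eta,t)$. This random function involves neither $\ell_0$ nor $z$. Define $U_0^\pm$ by exchanging lines $0$ and $1$.

**Lemma D.2 (Decoupling).** *For fixed $K$, $\tilde A_K^\pm(z,t)-U^\pm_{k_\pm}(\eta_\pm)\to0$ in $\mathbf Q$-measure.*

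*Proof.* By symmetry and time reversal, it suffices to treat the sign $+$ on $\{k_+=1\}$. Let $Y$ be as in Lemma D.1, and let $Y'$ be the $\tilde v$-trajectory through $(z,t)$.

For fixed $r$, apply Lemma C.1 with $h=r\sigma$, so that $\lambda h=r\varepsilon\to0$. Up to time $t+r\sigma$, $Y'$ follows the two-line trajectory and $Y$ follows $\ell_1+\sigma\eta_+$, with errors $o(\sigma)$ in measure. By Lemma 3.1 and the convergence of $\Xi$, the quantity $\sigma^{-1}|Y'_{t+r\sigma}-Y_{t+r\sigma}|$ vanishes in measure as $N\to\infty$ and then $r\to\infty$.

Now apply (6) on $[t+r\sigma,t+K/\lambda]$ with $b=\hat v$ and $b'=\tilde v$. By Lemma C.2 and (7), $\Lambda$ and $R^*$ are tight along $Y$. By (5) and Lemma D.1, outside a small set the difference of the fields contributes at most
$$C_R\int_r^\infty e^{-(cs-C')_+^2/4}\,ds$$
to $\Delta$. This vanishes as $r\to\infty$. Hence $|Y'-Y|\le\sigma$ at time $t+K/\lambda$, outside a set of vanishing measure. The two averages then differ by at most $(1+|\xi_1-\eta_+|)\varepsilon/K$. ∎

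**Lemma D.3 (One line does not change the average velocity).**
$$\lim_{K\to\infty}\limsup_N\int|\tilde A_K^-(z,t)-A_K^-(z,t)|\,d\mathbf Q=0.$$

*Proof.* We may assume $\mu\ne0$.

*Step 1: compactness for fixed $K$.* Let $\chi_r$ be a mollifier of radius $r$. If $re^\Lambda<1$, then by (6) $U_1^\pm$ differs from $U_1^\pm(\xi_1)$ by at most $2\varepsilon/K$ on the ball of radius $r$ around $\xi_1$. Lemma C.2, (7) and symmetry give
$$\lim_{r\to0}\limsup_N\int\|U_k^\pm-U_k^\pm*\chi_r\|_{L^1(\varphi)}\,d\mathbf Q=0.$$
The set $\{U*\chi_r:|U|\le B\}$ is relatively compact in $L^1(\varphi)$. Hence the laws of $(\Xi,U_0^\pm,U_1^\pm)$ are relatively compact.

Choose a subsequence realizing the limsup in the statement, and let $\mathbf Q_K$ be a weak limit along it, normalized to be a probability. Under $\mathbf Q_K$, $\Xi$ has the normalized law $\mu$, and:

- **(P1)** $\xi_0+\xi_1$ is independent of $(z,t,V_0,V_1,\xi_0-\xi_1,U_0^\pm,U_1^\pm)$.
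- **(P2)** For each $k$, $(\xi_0,\xi_1)$ is independent of $(z,t,V_0,V_1,U_k^\pm)$.

To check these, note that replacing $z$ by $\ell_1(t)$, in $\theta$ and in the first coordinate of $\Xi$, does not affect the limit. The variables listed in (P1) then depend only on the lines and $t$. Since $\varphi(\xi_0)\varphi(\xi_1)$ factors into functions of $\xi_0+\xi_1$ and $\xi_0-\xi_1$, (P1) follows. For (P2) with $k=1$, integrate out $\ell_0$ by (4) and then integrate out $\xi_1$; the functions $U_1^\pm$ involve neither. The case $k=0$ is symmetric.

The values $U^\pm_{k_\pm}(\eta_\pm)$ and $U_1^-(\xi_1)=A_K^-(z,t)$ also pass to the limit jointly. Indeed, their mollified versions are almost everywhere continuous functions of $(\Xi,U_0^\pm,U_1^\pm)$. Under $\mathbf Q$, the mollification error vanishes as $N\to\infty$ and then $r\to0$, by (7). Under $\mathbf Q_K$ it vanishes as $r\to0$, because (P1) and Lemma 3.1 give the evaluation points conditional densities given the functions.

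From now on, $\approx$ means that the difference tends to zero in $\mathbf Q_K$-probability as $K\to\infty$. By (10) and Lemma D.2,
$$U^-_{k_-}(\eta_-)\approx U^+_{k_+}(\eta_+).\tag{13}$$
Such a relation survives a change of measure whose density is integrable and has a law independent of $K$. We use this repeatedly.

*Step 2: the functions are constant along fibres.* Condition on $(V_0,V_1,y_1,U_1^\pm)$, and write $h^\pm(a)=U_1^\pm(y_1+ae)$. By (P2), $(a_0,a_1,y_0)$ is conditionally standard Gaussian. Since $d\ge2$, the pair $(q_0,u)$ has a positive density on $\{0<q_0<u<q_1\}$.

On that set $k_-=k_+=1$, and
$$\Phi(a^-)=u/q_1,\qquad\Phi(a^+)=(u-q_0)/q_1.$$
This is a diffeomorphism onto $\{a^+<a^-\}$. The resulting density of $(a^-,a^+)$ is positive there and depends only on $q_1$.

Let $a,a',a''$ be new independent standard normals. By (13) and a change of measure, $h^-(a)\approx h^+(a')$ on $\{a'<a\}$. Hence $h^-(a)\approx h^-(a'')$ on $\{a'<\min(a,a'')\}$. This event has conditional probability $\Phi(\min(a,a''))>0$, so the restriction can be dropped. It follows that $h^-(a)\approx\bar U_1$, and then that $h^+(a')\approx\bar U_1$, where
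$$\bar U_k=\int U_k^-(y_k+ae)\,\Phi'(a)\,da.$$
The variable $a_1$, and the variables $a^\pm$ on $\{k_\pm=1\}$, have conditional densities independent of $K$ and of $U_1^\pm$. Changing measure again, and repeating the argument for line $0$, we obtain
$$U_1^-(\xi_1)\approx\bar U_1,\qquad U^\pm_{k_\pm}(\eta_\pm)\approx\bar U_{k_\pm}.\tag{14}$$

*Step 3: the two constants agree.* On $\{u<\min(q_0,q_1)\}$ we have $k_-=1$ and $k_+=0$. There (13) and (14) give $\bar U_0\approx\bar U_1$.

Condition on everything except $(\xi_0+\xi_1)\cdot e$. This fixes $\bar U_0$ and $\bar U_1$. By (P1) the remaining coordinate is Gaussian, and $u$ is an increasing function of it with range $(0,q_0+q_1)$. The event above thus has a positive conditional probability that depends only on $\Xi$. So $\bar U_0\approx\bar U_1$ without restriction.

By (14), $U^-_{k_-}(\eta_-)\approx U_1^-(\xi_1)$. Boundedness and Lemma D.2 complete the proof. ∎

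## E Proofs – The Two Thresholds

**Proof of Theorem 4.2, part 1.** Suppose $\varepsilon\to0$. Condition on $\ell_1,t,\xi_1$, with $(\ell_1(t),t)\in\Omega$. By (4), $\sum_{j\ge2}\varphi_j(z,t)$ has mean $O(\varepsilon)$. Thus $w_1\to1$ and $\hat v(z,t)-V_1\to0$ in probability. Bounded convergence gives $\mathbb EL_\sigma(\hat v)\to0$ and $\mathbb E|\hat v-v^*|^2(z,t)\to L^*$. The same argument with $\xi_1=0$ handles $\mathbb EL^{\rm det}_{\rm MC}(\hat v)$, which does not depend on $m$.

Conversely, the loss is a mean conditional variance, so
$$\mathbb EL_\sigma(\hat v)=\tfrac{N-1}2\,\mathbb E_{\mathbf P}\big[w_2|V_1-V_2|^2\big]\ge\frac{N-1}{2(2+C\varepsilon)}\,\mathbb E_{\mathbf P}\big[\theta\varphi_2|V_1-V_2|^2\big].$$
The inequality is Jensen's, applied to lines $3,\dots,N$ together with (4). Since $L^*>0$, we can choose $\theta$ with $\mu\neq0$. By (4), the right side is then at least $c\varepsilon/(1+\varepsilon)$ for large $N$. ∎

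**Proof of part 3.** By part 1, $\varepsilon\to0$. Suppose $\lambda\to\infty$, and extract from an arbitrary subsequence a further one as in Appendix D.

Exchanging lines $0$ and $1$ preserves $\mathbf Q$ and $\tilde A_K^-$, and reverses $e$. Therefore
$$\int e\cdot(\tilde A_K^--v^*)\,d\mathbf Q=0.$$
By Lemma D.3, we may replace $\tilde A^-_K$ by $A^-_K$, with an error that vanishes as $N\to\infty$ and then $K\to\infty$. Since $A_K^-$ does not involve $\ell_0$, we can integrate that line out by (4):
$$\lim_{K\to\infty}\limsup_N\big|\mathbb E_{\mathbf P}\big[\theta\rho\,(V_1-v^*)\cdot(A_K^--v^*)\big]\big|=0.$$

Conditioning replaces $V_1$ by $\hat v(z,t)=\dot Z_t$. Shift $t$ by $r/\lambda$ and average over $r\in[0,1]$. This replaces $\dot Z_t$ by $\Gamma_N(1)$ at a cost $O(1/K)+o(1)$. Passing to the limit with (9) gives
$$0=\mathbb E\big[\theta\rho\,(\Gamma(1)-v^*)\cdot(W-v^*)\big]=\mathbb E\big[\theta\rho\,|W-v^*|^2\big].$$
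As $\theta$ is arbitrary, $W=v^*(z,t)$ almost surely. By (9) again,
$$\lim_{K\to\infty}\limsup_N\mathbb E\int_0^1|A_K^+-v^*|(Z_s,s)\,ds=0.$$
Moreover, $\int_0^tA_K^+(Z_s,s)\,ds$ differs from $Z_t-Z_0$ by at most $BK/\lambda$. So the minimizer rectifies along the extracted subsequence, and hence along the whole sequence.

Conversely, suppose $\lambda$ is bounded along a subsequence. Lemma C.1 with $S=\{1\}$ shows that $(Z_{t+h}-Z_t)/h-V_1$ vanishes in $\mathbf P$-probability as $N\to\infty$ and then $h\to0$. Rectification and the continuity of $v^*$ on $\Omega$ would give the same statement with $v^*(z,t)$ in place of $V_1$. This would force $L^*=0$. ∎

**Proof of Corollary 4.3.** The minimizer rectifies, by parts 1 and 3. The paths $Z$ are $B$-Lipschitz, and $Z_t$ has the unconditional law of $X_t+\sigma\xi$. This gives tightness and identifies the limiting marginals.

A limiting path lies in $\Omega$ at almost every time. The supremum in the definition of rectification is continuous at such paths, so it vanishes almost surely in the limit. Finally,
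$$\mathbb E|Z_1-Z_0|^2\le\int_0^1\mathbb E|v^*(X_t,t)|^2dt+o(1)=\mathbb E|V|^2-L^*+o(1).\qquad∎$$

**Proof of Theorem 4.2, part 2.** Assumption 3 gives $\mathbb E\kappa_i\le C\lambda$. Proposition 3.2 and Markov's inequality then give the bound for exact sources, and memorization when $\lambda\to0$.

Conversely, suppose the minimizer memorizes, so that $\mathbb E|Z_1-Z_0|^2\to\mathbb E|V|^2$. Computing $\mathbb E\int_0^1|\dot Z_t|^2dt$ in two ways, as in Liu et al. (2023), gives
$$\mathbb E|V|^2-\mathbb E|Z_1-Z_0|^2=\mathbb EL_\sigma(\hat v)+\mathbb E\int_0^1|\dot Z_t-(Z_1-Z_0)|^2dt.$$
Both terms on the right must vanish, so $\varepsilon\to0$ by part 1. A subsequence with $\lambda\to\infty$ would contradict (3).

It remains to exclude a subsequence on which $\lambda$ has a finite positive limit. Relabel the dataset as $\ell_0,\dots,\ell_N$, which does not change that limit. For the trajectory $Y$ through $(z,t)$, put
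$$G_N=\min\Big(1,\ \sup_{0\le s\le1}|Y_s-(1-s)Y_0-sY_1|\Big).$$
This is constant along trajectories, and its mean along the sampler vanishes by the identity above. Lemma C.3 gives $\int G_N\,d\mathbf Q\to0$.

Choose $\theta$ with $\mu\ne0$. For large $R$, the open event
$$\{u<\min(q_0,q_1),\quad|V_0-V_1|>1/R,\quad|\xi_0|,|\xi_1|,|\eta_\pm|<R\}$$
has positive $\mu$-measure, and on it $k_-=1$ and $k_+=0$. Fix a small $h>0$ with $C_R\lambda h\le1/2$ in Lemma C.1. On this event, with conditional probability at least $1/2$,
$$Y_{t+h}-2Y_t+Y_{t-h}=h(V_0-V_1)+O_R(\sigma).$$
Thus $G_N\ge\min(1,h/4R)-o(1)$ on a set whose $\mathbf Q$-measure is bounded below. This contradiction shows that $\lambda\to0$. ∎
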